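# Certifiable Individual Rates in Empirical Vector Quantizer Design

Claude

*Autonomous unpublished manuscript*

## Abstract

For many fixed sources the mean-squared distortion redundancy of an empirically optimal quantizer decreases faster than the minimax rate $1/\sqrt n$. The known conditions and constants, however, refer to the unknown source. We ask how small a redundancy can be *certified* by a bound that is computed from i.i.d. training data and holds with confidence $1-\delta\ge 0.95$ for all sources on a ball of radius $B$.

For every such source and every accuracy $\epsilon$, we determine the number of samples needed to certify an $N$-level quantizer in $\mathbb R^d$. The answer is sharp up to a factor $O(Nd\log 2N)$ and an additive term $O((Nd+\log(1/\delta))B^2/\epsilon)$. One certificate attains the upper bound for all sources, while the lower bound holds even for methods tailored to the given source.

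For each fixed source with more than $N$ support points we obtain the exact order as $\epsilon\to0$. For these sources the minimax rate can be certifiably beaten if and only if all optimal quantizers incur the same error almost surely. The rate $1/n$ can be certified if and only if, in addition, the variance condition of Antos, Györfi, and György holds.

**Index Terms:** confidence bounds, empirical design, fixed rate quantization, individual convergence rate, instance optimality, stopping rules

## I. Introduction

A designer who builds a quantizer from training data has to decide when the data are sufficient. The relevant quantity is the distortion redundancy, the amount by which the quantizer's distortion exceeds the optimum. For sources on a bounded region, an empirically optimal quantizer trained on $n$ samples has expected redundancy $O(1/\sqrt n)$ [17], [18]. Bartlett *et al.* [4] proved that no method does better in the worst case.

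Antos, Györfi, and György [1] showed that a fixed source can be much easier. They obtained the rate $O(1/n)$ for finitely supported sources, and $O(\log n/n)$ under a variance condition that follows from the regularity assumptions of Pollard [21]. Levrard removed the logarithm for regular densities [15] and proved the rate $O(1/n)$ under a margin condition [16]. A general theory of such individual rates now exists for classification [10].

These results do not tell the designer when to stop, since their hypotheses and constants depend on the source. Indeed, [1] points out that its condition is difficult to check. It is therefore natural to ask how much of the individual improvement can be verified from the data. A similar distinction between achieving and verifying an accuracy was drawn for active learning in [2].

Upper bounds of this kind are known. Local Rademacher complexities give data-dependent bounds that adapt to the distribution [14], and optimality gaps in stochastic programming are commonly bounded on a fresh sample [19]. Less is known about their optimality. Bartlett *et al.* [5] gave an example in which the true excess risk cannot be recovered from the data. For a given distribution, the standard lower bound compares it with one alternative at a time [13]. This yields a variance term, whereas the upper bounds also contain the expected supremum of a random process. In linear bandit problems such a supremum was shown to be necessary for a restricted class of algorithms [12]. We know of no matching lower bound for quantizer design that covers every source and every method.

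In this paper we prove such a bound. Theorem 1 analyzes a simple certificate with standard tools. Theorem 2, the main result, shows that at no source can any valid method need substantially fewer samples. The two bounds are nonasymptotic and assume only bounded support. They agree up to a factor depending on $N$ and $d$ alone, and an additive term of the order corresponding to the rate $1/n$.

Theorem 3 gives the exact order of the certifiable rate for each fixed source with more than $N$ support points. Corollary 1 shows that the condition of [1], together with essential uniqueness of the optimum, is necessary and sufficient for certifying the rate $1/n$. Corollary 2 provides a stopping rule. Finally, an example shows that the variance term alone does not determine the sample size up to factors depending only on $N$ and $d$.

## II. Certified vector quantizer design

Let $S(B)$ be the closed ball of radius $B$ about the origin of $\mathbb R^d$, let $\mathcal P(B)$ be the set of distributions on it, and put $M=4B^2$. Projecting the code points onto $S(B)$ and using nearest neighbor cells cannot increase the distortion of any source in $\mathcal P(B)$. We therefore identify an $N$-level quantizer with its codebook $y=(y_1,\dots,y_N)\in\mathcal Y=S(B)^N$. Its error at $x\in S(B)$ is

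$$\ell_y(x)=\min_i\|x-y_i\|^2\in[0,M],$$

and

$$|\ell_y(x)-\ell_{y'}(x)|\le 4B\max_i\|y_i-y_i'\|. \tag{1}$$

We write $\nu f=\int f\,d\nu$. The *redundancy* of $y$ for the source $\nu$ is

$$R(y,\nu)=\nu\ell_y-\min_{z\in\mathcal Y}\nu\ell_z .$$

The training data $X_1,\dots,X_n$ are i.i.d. A *certified design* consists of a codebook $\hat y$ and a number $U_n$, both measurable functions of the data and possibly of an independent randomization. It has *level* $\delta$ if

$$\mathbf P_\nu\{R(\hat y,\nu)>U_n\}\le\delta\qquad\text{for all }\nu\in\mathcal P(B). \tag{2}$$

The *certification sample size* $n(\mu,\epsilon,\delta)$ is the smallest $n$ for which some certified design of level $\delta$ satisfies

$$\mathbf P_\mu\{U_n\le\epsilon\}\ge 1/2. \tag{3}$$

In this definition the design may be chosen with full knowledge of $\mu$. For instance, it may always output an optimal codebook for $\mu$. It must, however, obey (2) for the other sources as well.

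The following design uses no knowledge of $\mu$ or $\epsilon$. Let $n\ge4$ and $k=\lfloor n/2\rfloor$. Let $P$ and $P'$ be the empirical distributions of the first and the second $k$ samples. Let $\hat y$ minimize $P\ell_y$, and put

$$U_n=\max_{y\in\mathcal Y}\left\{P'(\ell_{\hat y}-\ell_y)+\sqrt{\frac{2\log(2/\delta)}{k-1}\,P'(\ell_{\hat y}-\ell_y)^2}\right\}+\frac{5M\log(2/\delta)}{k-1}. \tag{4}$$

Like $\hat y$ itself, (4) requires a global optimization over codebooks. We consider sample sizes only, not computation.

## III. Certifiable rate of convergence

Throughout, $0<\delta\le1/20$ and $0<\epsilon\le M$, and we abbreviate

$$L=\log(1/\delta),\qquad b=M/\epsilon,\qquad V=Nd\log(2N).$$

Fix $\mu\in\mathcal P(B)$. Write $R(y)=R(y,\mu)$, let $\mathcal Y^*$ be the set of optimal codebooks, and choose any $y^*\in\mathcal Y^*$. Define

$$\Delta_y=\ell_y-\ell_{y^*},\qquad h_y=\frac{\Delta_y}{R(y)+\epsilon}.$$

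Thus $0\le\mu h_y<1$ and $|h_y|\le b$. Let $Z$ be the centered Gaussian process on $L_2(\mu)$ with $\mathbf EZ(f)Z(g)=\mu(fg)$, and set

$$\sigma^2=\sup_{y\in\mathcal Y}\mu h_y^2,\qquad w=\mathbf E\sup_{y\in\mathcal Y}Z(h_y).$$

Both quantities depend on $\mu$ and $\epsilon$.

*Theorem 1:* The design (4) has level $\delta$. There is an absolute constant $C$ such that, for every $\mu\in\mathcal P(B)$, it satisfies $\mathbf P_\mu\{U_n\le\epsilon\}\ge1-\delta$ whenever

$$n\ge C\left(w^2+\sigma^2L+(Nd+L)b\right). \tag{5}$$

Our main result is a converse that holds at each source separately.

*Theorem 2:* There is an absolute constant $c>0$ such that, for every $\mu\in\mathcal P(B)$,

$$n(\mu,\epsilon,\delta)+(Nd+L)b\ \ge\ c\left(\frac{w^2}{V}+\sigma^2L\right). \tag{6}$$

The difficult term is $w^2$. The proof shows that $w$ can be much larger than $\sqrt V\sigma$ only if the functions $h_y$ have tall parts on nearly disjoint sets, possibly at many different heights. Reweighting $\mu$ on the tall parts of a randomly chosen $h_y$ makes $y$ much better than the designer's codebook. Yet the change cannot be detected, because the designer does not know which sets were reweighted.

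*Remark 1:* For fixed $N$ and $d$, the two theorems determine $n(\mu,\epsilon,\delta)+Lb$ up to constant factors, uniformly in $\mu$, $\epsilon$, and $\delta$. We do not know whether the factor $V$ can be reduced. Besides boundedness, the proofs use only the covering properties (F1) and (F2) of Section IV, so they apply to other loss classes with these properties.

If the constants may depend on the source, the additive term can be removed and the answer becomes explicit. We say that $\mu$ has a *tie* if there are $y,y'\in\mathcal Y^*$ with $\mu\{\ell_y\ne\ell_{y'}\}>0$. With dist denoting Euclidean distance in $\mathbb R^{dN}$, let

$$\kappa(\epsilon)=\begin{cases}\epsilon^{-2}&\text{if $\mu$ has a tie,}\\[1mm] \displaystyle\sup_{y\in\mathcal Y}\left(\frac{\operatorname{dist}(y,\mathcal Y^*)}{R(y)+\epsilon}\right)^2&\text{otherwise.}\end{cases}$$

*Theorem 3:* Assume that the support of $\mu\in\mathcal P(B)$ has more than $N$ points. There are positive constants $c$, $C$, and $\epsilon_0$, depending on $\mu$, $N$, and $B$, such that for all $\epsilon\le\epsilon_0$ and $\delta\le 1/20$,

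$$c\,\kappa(\epsilon)\log(1/\delta)\le n(\mu,\epsilon,\delta)\le C\,\kappa(\epsilon)\log(1/\delta).$$

The upper bound is attained by the design (4).

For example, suppose there is no tie and $R(y)$ has the order of $\operatorname{dist}(y,\mathcal Y^*)^p$, $p\ge2$, along some curve leaving $\mathcal Y^*$, and at least this order elsewhere. Then $\kappa(\epsilon)$ has order $\epsilon^{2/p-2}$, and the certifiable rate is $n^{-p/(2p-2)}$.

In the absence of ties, the variance condition of [1, Theorem 2] reads

$$\inf_{y:\,R(y)>0}\frac{R(y)}{\mathbf{Var}\{\Delta_y(X)\}}>0. \tag{7}$$

*Corollary 1:* Assume that the support of $\mu\in\mathcal P(B)$ has more than $N$ points. Fix $\delta$ and let $\epsilon\to0$. Then $n(\mu,\epsilon,\delta)=o(\epsilon^{-2})$ if and only if $\mu$ has no tie. Moreover, the following are equivalent:

(a) $n(\mu,\epsilon,\delta)=O(1/\epsilon)$;

(b) $\mu$ has no tie and satisfies (7);

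(c) $\mu$ has no tie, and $R(y)\ge c\operatorname{dist}(y,\mathcal Y^*)^2$ on $\mathcal Y$ for some $c>0$.

For continuous densities, the relation between variance and growth conditions was studied in [15]. No density is needed here.

Condition (c) holds if the optimal codebook is unique up to order and the distortion has a positive definite Hessian there. This covers the scalar log-concave sources of [1, Corollary 2], for which (4) therefore certifies the rate $1/n$.

By contrast, the uniform distribution on $\{-1,0,1\}$ has a tie for $N=2$. Its empirically optimal quantizer has expected redundancy $O(1/n)$ by [1], but no method can certify a rate faster than $1/\sqrt n$. A spherical Gaussian truncated to $S(B)$ also has a tie for all $d,N\ge2$, since its optimal codebooks can be rotated. Its certifiable rate is thus exactly $1/\sqrt n$.

Next we let the data choose the sample size. For $j=1,2,\dots$, apply (4) to the first $n_j=2^{j+1}\lceil b\rceil$ samples with level $\delta/(2j^2)$. Stop at the first $\tau=n_j$ for which $U_{n_j}\le\epsilon$, and output the corresponding codebook.

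*Corollary 2:* For every $\mu\in\mathcal P(B)$, the probability that this rule outputs a codebook with redundancy above $\epsilon$ is at most $\delta$. With probability at least $1-\delta$,

$$\tau\le C\bar n\log\log(16\bar n/b),\qquad\text{where }\ \bar n=w^2+\sigma^2L+(Nd+L)b,$$

and $C$ is absolute. Conversely, if any stopping rule has this error guarantee for all sources in $\mathcal P(B)$, then its median sample size under $\mu$ is at least $n(\mu,\epsilon,\delta)$.

For sources satisfying (a)–(c), the iterated logarithm stays bounded as $\epsilon\to0$. We do not claim that it is necessary for the others.

The following example shows that the Gaussian term in (5) and (6) cannot be dispensed with.

*Example 1:* Let $d=3$ and $N=2$. For every $K$ there is a $\mu\in\mathcal P(B)$ such that $w^2\ge K(\sigma^2+b)$ for all sufficiently small $\epsilon$.

To see this, we construct a finite measure, which is normalized and scaled into $S(B)$ at the end. Let $\eta$ be small, put $a=\eta^3$ and $e=(0,0,1)$, and let $u$ range over the unit circle of $\mathbb R^2$. Let $\mu_0$ have mass $1/a$ at $0$, mass $1$ at $e$, and mass $a$ spread uniformly over the points $(\pi u,1/2)$.

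An optimal quantizer for $\mu_0$ separates $0$ from $e$, since otherwise its distortion is at least $1/2$. If the cell of $e$ contains an arc forming a fraction $f$ of the circle, the centroid rule gives the distortion

$$a(\pi^2+1/4)-a^2(\sin^2\pi f+f^2/4)+O(a^3).$$

Comparison with $f=1/2$ shows that $\sin^2\pi f\ge3/4$ at an optimum. Hence $y_1=O(a^2)$ and $y_2=e+O(a)$. Writing $y_2-y_1=(z,z_3)$ with $z\in\mathbb R^2$, the ratio $\|z\|/z_3$ has order $a$. Let $s_0$ be its maximum over the optimal codebooks, and put $s=(1-\eta)s_0$.

Form $\mu_t$ by adding mass $1/(8t^2)$, spread uniformly over the points $t(u,-s)$. The codebook $(0,e)$ has distortion below $1/4$. So the optimal quantizers still separate $0$ from $e$, and their codebooks stay bounded as $t\to\infty$. For bounded $y$ and $x=t(u,-s)$,

$$\ell_y(x)=\|x\|^2-2t\varphi_y(u)+O(1),$$

where $\varphi_y(u)=y_1\cdot(u,-s)+\psi_y(u)$ and $\psi_y(u)=(z\cdot u-sz_3)_+$. Consequently every limit point of optimal codebooks for $\mu_t$ is optimal for $\mu_0$, and maximizes $\int\varphi_y$ among such codebooks. Integrals in $u$ are taken with respect to the uniform distribution.

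If $y$ is optimal for $\mu_0$, then $\varphi_y=\psi_y+O(a^2)$. Also $\psi_y$ is $O(a\eta)$ and vanishes outside an arc of length $O(\sqrt\eta)$. When $\|z\|/z_3=s_0$, its integral has order $a\eta^{3/2}$. The same is therefore true at every limit point, and there $\int\psi_y^2$ has order $a^2\eta^{5/2}$. For two limit points $y,y'$,

$$\lim_{t\to\infty}\mu_t(\ell_y-\ell_{y'})^2=\tfrac12\int(\varphi_y-\varphi_{y'})^2+\mu_0(\ell_y-\ell_{y'})^2 .$$

The last term is $O(a^3)=o(a^2\eta^{5/2})$, and the convergence is uniform over bounded codebooks.

Thus, for large $t$, the error functions of the optimal quantizers form a set of $L_2(\mu_t)$ diameter $O(a\eta^{5/4})$. Rotating one optimal codebook about the third axis gives order $\eta^{-1/2}$ of them with pairwise distances of the same order. Let $\rho$ be the diameter after normalization and scaling. Sudakov's inequality gives $\epsilon w\ge c\rho\sqrt{\log(1/\eta)}$, while compactness gives $\limsup_{\epsilon\to0}\epsilon\sigma\le\rho$. Since $\epsilon^2b\to0$, the claim follows. □

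## IV. Proofs

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $\|\cdot\|_\infty$ for the supremum norm on $S(B)$. In the proofs of Theorems 1 and 2 all constants are absolute. Let $\mathcal H=\{h_y:y\in\mathcal Y\}$ and $m=Nd+1$. The class $\mathcal H$ contains $0$ and has two covering properties.

**(F1)** For $0<u\le1$, $\mathcal H$ can be covered by $(5/u)^m$ balls of radius $ub$ in $\|\cdot\|_\infty$.

Indeed, each member is $t\Delta_y$ with $0<t\le1/\epsilon$. By (1), it suffices to approximate $t$ within $u/(2\epsilon)$ and each code point within $uB/2$.

**(F2)** For any positive $F\in L_2(\mu)$ and $0<u\le1$, the truncated class $\{\max(-F,\min(h,F)):h\in\mathcal H\}$ can be covered by $(C/u)^{CV}$ balls of radius $u\|F\|_2$ in $L_2(\mu)$.

Indeed, the subgraph $\{(x,s):t\Delta_y(x)>s\}$ is an intersection of $N$ positivity sets of functions in the linear span of $\|x\|^2-\ell_{y^*}(x)$, the coordinates of $x$, $s$, and $1$. These subgraphs therefore have Vapnik–Chervonenkis dimension $O(V)$ [6]. Truncation only takes unions and intersections with fixed sets, so it does not increase the dimension. The claim is now the covering bound for VC subgraph classes [23, Theorem 2.6.7].

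*Proof of Theorem 1:* The empirical Bernstein inequality [20, Theorem 4] implies that, for a fixed function with $|f|\le M$, with $\mathbf P_\nu$-probability at least $1-\delta$,

$$\nu f\le P'f+\sqrt{\frac{2\log(2/\delta)}{k-1}P'f^2}+\frac{14M\log(2/\delta)}{3(k-1)}.$$

Condition on the first $k$ samples and take $f=\ell_{\hat y}-\ell_y$, where $y$ is optimal for $\nu$. This proves (2).

For the second statement we use generic chaining in the following form, which is [7, Theorem 3.5] combined with Bernstein's inequality. For a bounded, uniformly separable class $\mathcal F$ containing $0$ and for $u\ge1$, with probability at least $1-e^{-u}$,

$$\sup_{f\in\mathcal F}|(P-\mu)f|\le C\left(\frac{\gamma_2(\mathcal F,\|\cdot\|_2)+\sqrt u\sup_f\|f\|_2}{\sqrt k}+\frac{\gamma_1(\mathcal F,\|\cdot\|_\infty)+u\sup_f\|f\|_\infty}{k}\right).$$

Here $\gamma_1$ and $\gamma_2$ are Talagrand's functionals [22]. The majorizing measure theorem gives $\gamma_2(\mathcal H,\|\cdot\|_2)\le Cw$. The entropy integral bound and (F1) give $\gamma_1(\mathcal H,\|\cdot\|_\infty)\le Cmb$. The map $h\mapsto h^2$ is $2b$-Lipschitz on $\mathcal H$ in both norms. Hence, with

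$$\eta=C_0\left(\frac{w+\sigma\sqrt L}{\sqrt k}+\frac{(m+L)b}{k}\right)$$

and a large enough $C_0\ge20$, with probability at least $1-\delta$ all $h\in\mathcal H$ satisfy

$$|(P-\mu)h|\le\eta,\qquad|(P'-\mu)h|\le\eta,\qquad P'h^2\le\sigma^2+2b\eta .$$

Condition (5) ensures that $\eta\le1/9$.

On this event, $0\ge P\Delta_{\hat y}\ge R(\hat y)-\eta(R(\hat y)+\epsilon)$. It follows that $R(\hat y)\le2\eta\epsilon\le\epsilon$ and $P'\Delta_{\hat y}\le4\eta\epsilon$. Furthermore,

$$\frac{2\log(2/\delta)}{k-1}P'h^2\le\frac{8L}{k}(\sigma^2+2b\eta)\le\eta^2 .$$

By the triangle inequality, the square root in (4) is then at most $2\eta\epsilon+\eta(R(y)+\epsilon)$. The last term of (4) is at most $\eta\epsilon$. Therefore

$$U_n\le\max_y\{7\eta\epsilon-R(y)+2\eta(R(y)+\epsilon)\}\le9\eta\epsilon\le\epsilon .\qquad\square$$

The variance term in Theorem 2 comes from a change of measure of the usual kind.

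*Lemma 1:* Suppose that a certified design satisfies (2) and (3). Let $h=h_y$ and $s^2=\mathbf{Var}\{h(X)\}$. If $s^2\ge12\|h\|_\infty$, then $n\ge s^2L/250$.

*Proof:* We may assume $s>0$. Put $v=3(h-\mu h)/s^2$ and $d\nu_\pm=(1\pm v)\,d\mu$. Then

$$|v|\le1/2,\qquad\mu v^2=9/s^2,\qquad\langle v,\Delta_y\rangle=3(R(y)+\epsilon).$$

For any codebook $z$, at least one $y'\in\{y,y^*\}$ satisfies $|\langle v,\ell_z-\ell_{y'}\rangle|\ge\frac32(R(y)+\epsilon)$. Since $\mu(\ell_z-\ell_{y'})\ge-R(y)$, we get $\max_\pm R(z,\nu_\pm)>\epsilon$.

So for one $\nu\in\{\nu_+,\nu_-\}$, the event $A=\{U_n\le\epsilon<R(\hat y,\nu)\}$ has $\mathbf P_\mu(A)\ge1/4$. By (2), $\mathbf P_\nu(A)\le\delta$. The Cauchy–Schwarz inequality gives

$$\frac1{16}\le\mathbf P_\nu(A)\left(\mu\frac1{1\pm v}\right)^n\le\delta(1+2\mu v^2)^n\le\delta e^{18n/s^2}.$$

For $\delta\le1/20$ we have $\log(1/(16\delta))\ge18L/250$, which proves the lemma. □

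The next lemma locates the tall parts. Envelope functions are a familiar device for bounding suprema from above [8]. Here the envelope is replaced by a root mean square taken over the maximizer of the Gaussian process, which makes the resulting bound usable in the converse. For $k\ge0$ put

$$T_k=\exp(4^k),\qquad\beta_k=10\,b\,T_k^{-1/m}.$$

*Lemma 2:* Assume $\sigma>0$. There are a finitely supported distribution $\Pi_0$ on $\mathcal H$ and a bounded measurable function $W\ge\sigma$ such that the functions

$$t_k(h)=\operatorname{sign}(h)\,(|h|-T_kW)_+$$

have the following properties.

(i) For every $h$ in the support of $\Pi_0$,

$$w\le C\sqrt V\,(\sigma+\Lambda(h)),\qquad\text{where }\Lambda(h)=\sum_{k\ge0}2^k\|t_k(h)\|_2 .$$

(ii) For every such $h$ and every $k$, $\|t_k(h)\|_\infty\le\beta_k$.

(iii) For every $x$ and $k$, $\Pi_0\{h:t_k(h)(x)\neq0\}\le3T_k^{-2}$.

*Proof:* Choose a finite set $\mathcal H'\subset\mathcal H$ with $\mathbf E\max_{\mathcal H'}Z\ge w/2$. Let $\hat h$ be a maximizer of $Z$ on $\mathcal H'$, let $\Pi$ be its distribution, and define

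$$W(x)^2=\sigma^2+\int h(x)^2\,\Pi(dh).$$

Then $\sigma\le\|W\|_2\le\sqrt2\sigma$.

Apply (F2) with $F=T_kW$. This gives deterministic sets $A_k\subset L_2(\mu)$ with $\log|A_k|\le CV4^k$ such that each $h\in\mathcal H'$ has an approximation $f_k\in A_k$ with

$$\|h-f_k\|_2\le\|t_k(h)\|_2+\sigma4^{-k}.$$

Put $A_{-1}=\{0\}$ and $f_{-1}=0$. By the union bound and the Gaussian tail inequality, with probability at least $7/8$,

$$|Z(f-f')|\le C\sqrt V\,2^k\|f-f'\|_2\qquad\text{for all }k\ge0,\ f\in A_k,\ f'\in A_{k-1}.$$

As $t_k(h)=0$ for large $k$, we have $Z(h)=\sum_{k\ge0}Z(f_k-f_{k-1})$ almost surely. On the above event, therefore, $Z(h)\le C\sqrt V(\sigma+\Lambda(h))$ for all $h\in\mathcal H'$.

The variance of $\max_{\mathcal H'}Z$ is at most $\sigma^2$ by the Gaussian Poincaré inequality. So $Z(\hat h)\ge w/2-3\sigma$ with probability at least $8/9$. Hence the inequality in (i) holds on a set of $\Pi$-measure at least $3/4$.

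By (F1), $\mathcal H'$ can be split into at most $T_k$ parts of diameter at most $\beta_k$ in $\|\cdot\|_\infty$. (One part suffices if $\beta_k>2b$.) The parts of $\Pi$-measure less than $T_k^{-2}$ have total measure at most $1/T_k$. If $h$ lies in any other part, then

$$W(x)\ge T_k^{-1}(|h(x)|-\beta_k)\qquad\text{for all }x,$$

that is, $\|t_k(h)\|_\infty\le\beta_k$. Since $\sum_k1/T_k<0.4$, both (i) and (ii) hold on a set of $\Pi$-measure greater than $1/3$.

Let $\Pi_0$ be $\Pi$ conditioned on this set. Then $\Pi_0\le3\Pi$, and (iii) follows from Markov's inequality and the definition of $W$. □

*Proof of Theorem 2:* Consider a certified design satisfying (2) and (3). Since additional samples can be ignored, it suffices to assume $n\ge(m+L)b$ and prove that $\sigma^2L\le Cn$ and $w^2\le CVn$.

If $h\in\mathcal H$ violates the hypothesis of Lemma 1, then $s^2L\le12bL\le12n$. Thus $s^2L\le250n$ in all cases. As $\mu h^2\le s^2+1$, we obtain

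$$\sigma^2L\le251n,\qquad\text{and in particular}\quad\sigma^2\le84n. \tag{8}$$

It remains to bound $w$, and we may assume $\sigma>0$. We use the second moment method for sparse alternatives [11], applied to all heights at once.

*Step 1: the alternatives.* Since $\sum_k2^k\exp(-4^k/(2m))\le C\sqrt m$ and $mb\le n$,

$$\sum_{k\ge0}2^k\sqrt{\beta_k}\le C_1\sqrt n. \tag{9}$$

Let $0<a\le1/(2C_1)$ be an absolute constant, to be fixed in Step 2. For $h$ in the support of $\Pi_0$ define

$$e_k(h)=\frac{|t_k(h)|}{\max\{\|t_k(h)\|_2,\sqrt{\beta_k}\}},\qquad u_h=\operatorname{sign}(h)\frac a{\sqrt n}\sum_{k\ge0}2^ke_k(h),\qquad v_h=u_h-\mu u_h .$$

By (ii) and (9), $|u_h|\le1/2$. So $d\nu_h=(1-v_h)\,d\mu$ defines a source in $\mathcal P(B)$. Because $|h|\ge|t_k(h)|$, we have $\langle e_k(h),|h|\rangle\ge\|t_k(h)\|_2-\sqrt{\beta_k}$. Together with (9) and $0\le\mu h<1$, this gives

$$\langle v_h,h\rangle\ge\frac{a\Lambda(h)}{\sqrt n}-1. \tag{10}$$

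*Step 2: two random alternatives barely overlap.* Let $h,h'$ be independent with distribution $\Pi_0$, and set

$$\xi_{jk}=\langle e_j(h),e_k(h')\rangle+\mu e_j(h)\,\mu e_k(h')\in[0,2],\qquad Y=\sum_{j,k\ge0}2^{j+k}\xi_{jk}.$$

Then

$$n|\langle v_h,v_{h'}\rangle|\le a^2Y,\qquad n\langle|u_h|,|u_{h'}|\rangle\le a^2Y. \tag{11}$$

By (iii) and the Cauchy–Schwarz inequality, $(\mathbf Ee_k(h)(x))^2\le3T_k^{-2}\,\mathbf E\{e_k(h)(x)^2\}$ for each $x$. Integrating gives $\|\mathbf Ee_k(h)\|_2\le\sqrt3/T_k$, and so

$$\mathbf E\xi_{jk}\le\frac6{T_jT_k}.$$

Let $J$ be the largest $r$ such that $\xi_{jk}>8^{-r}$ for some pair with $\max(j,k)=r$, and let $J=-1$ if there is none. Then

$$Y\le8\cdot4^J+\sum_{r\ge0}(2r+1)2^{-r},\qquad\mathbf P\{J=r\}\le6(2r+1)8^re^{-4^r}\quad(r\ge0).$$

Thus $\mathbf Ee^{Y/16}\le C_2$ for an absolute constant $C_2$. If $32a^2\le1$, Jensen's inequality gives $\mathbf Ee^{2a^2Y}\le C_2^{32a^2}$. Fix $a$ so small that

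$$\mathbf Ee^{2a^2Y}\le1.01. \tag{12}$$

*Step 3: the certificate does not detect the change.* Let $\bar{\mathbf P}$ describe the experiment in which $h$ is drawn from $\Pi_0$ and the data are then drawn from $\nu_h$. Let $G_h=\prod_{i=1}^n(1-v_h(X_i))$ be the likelihood ratio. By (11) and (12),

$$\mathbf E_\mu\left(\int G_h\,\Pi_0(dh)\right)^2=\mathbf E(1+\langle v_h,v_{h'}\rangle)^n\le1.01 .$$

Hence the laws of the data under $\bar{\mathbf P}$ and $\mathbf P_\mu$ differ by at most $0.1$ in total variation. The event

$$A=\{U_n\le\epsilon,\ R(\hat y,\mu)\le\epsilon\}$$

has $\mathbf P_\mu(A)\ge1/2-\delta\ge0.45$. Therefore $\bar{\mathbf P}(A)\ge0.35$.

*Step 4: the codebook does not benefit from the change.* Here we use the second moment to rule out estimation, as in [3]. Let $f=\Delta_{\hat y}/\epsilon$. On $A$ we have $\|f-\mu f\|_2\le2\sigma$. Also $\langle v_h,f\rangle=\langle u_h,f-\mu f\rangle$. Consequently,

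$$\begin{aligned}\bar{\mathbf E}\{I_A|\langle v_h,f\rangle|\}&\le\mathbf E_\mu\left\{I_A\left\langle\int G_h|u_h|\,\Pi_0(dh),\,|f-\mu f|\right\rangle\right\}\\&\le2\sigma\left(\mathbf E\{\langle|u_h|,|u_{h'}|\rangle(1+\langle v_h,v_{h'}\rangle)^n\}\right)^{1/2}\\&\le2\sigma\sqrt{1.01/n}\ \le\ 20,\end{aligned}$$

where we used (8), (11), (12), and $xe^x\le e^{2x}$. By Markov's inequality and Step 3, with $\bar{\mathbf P}$-probability at least $1/4$,

$$U_n\le\epsilon\qquad\text{and}\qquad\nu_h\Delta_{\hat y}=R(\hat y)-\epsilon\langle v_h,f\rangle\ge-200\epsilon. \tag{13}$$

*Step 5: conclusion.* Suppose that $\langle v_h,h\rangle>202$ for every $h=h_y$ in the support of $\Pi_0$. Then $\nu_hh<-201$, and so $\nu_h\Delta_y<-201\epsilon$. On the event (13),

$$R(\hat y,\nu_h)\ge\nu_h\Delta_{\hat y}-\nu_h\Delta_y>\epsilon\ge U_n .$$

This contradicts (2), since $\delta<1/4$. Hence some $h$ in the support has $\langle v_h,h\rangle\le202$. By (10), $\Lambda(h)\le203\sqrt n/a$. Lemma 2(i) and (8) now give $w^2\le CVn$. □

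For Theorem 3 we need some facts about centroids. Consider any $N$-level quantizer, not necessarily nearest neighbor, with cells $K_j$, code points $z_j\in\mathbb R^d$, and centroids $c_j$. Its redundancy equals

$$\rho_0+\sum_j\mu(K_j)\|z_j-c_j\|^2,$$

where $\rho_0\ge0$ depends only on the cells. In particular, for each $j$ its redundancy is at least

$$\left\|\int_{K_j}(x-z_j)\,d\mu\right\|^2. \tag{14}$$

Using the cells of $y$ with the code points of $y'$, the same formula and the triangle inequality give

$$\sqrt{R(y')}\le\sqrt{R(y)}+\|y-y'\|\qquad\text{for all }y,y'\in\mathbb R^{dN}. \tag{15}$$

Suppose now that the support of $\mu$ has more than $N$ points. Then every optimal codebook has distinct code points, its cells have positive probability, its code points are the centroids of their cells, and its cell boundaries have probability zero [9, Theorems 4.1 and 4.2].

The part of the support lying in a cell may be contained in a hyperplane. Moving the code point perpendicularly to it then changes the error function very little. The next lemma shows that in such directions the redundancy must grow quadratically. From here on, constants may depend on $\mu$, $N$, and $B$.

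*Lemma 3:* If the support of $\mu$ has more than $N$ points and $\mu$ has no tie, then

$$\operatorname{dist}(y,\mathcal Y^*)^2\le C\left(R(y)+\mu\Delta_y^2\right)\qquad\text{for all }y\in\mathcal Y .$$

*Proof:* Suppose not. By compactness there are $\bar y\in\mathcal Y^*$ and a sequence of codebooks $y=\bar y+v$, with $0<r=\|v\|\to0$, along which

$$R(y)+\mu(\ell_y-\ell_{\bar y})^2=o(r^2). \tag{16}$$

Let $S_j$ be the open cells of $\bar y$, and let $p_j=\mu(S_j)$. Put

$$q_{ij}(x)=\|x-\bar y_i\|^2-\|x-\bar y_j\|^2,\qquad a_i(x)=\|v_i\|^2-2v_i\cdot(x-\bar y_i).$$

On $S_j$ we have $\ell_y-\ell_{\bar y}=\min_i(q_{ij}+a_i)$, and $a_i=O(r)$ uniformly on $S(B)$. The minimum equals $a_j$ outside the set

$$E_r=\bigcup_{i\ne j}\{x\in S_j:q_{ij}(x)\le Cr\},$$

and $\mu(E_r)\to0$. Hence (16) implies

$$\int_{S_j}(v_j\cdot(x-\bar y_j))^2\,d\mu=o(r^2)\qquad\text{for each }j .$$

Thus $v_j$ is within $o(r)$ of the kernel of this quadratic form. Replace each $v_j$ by its projection on the kernel, and redefine $a_j$ accordingly. We still have $\|v\|=(1-o(1))r$, and $R(\bar y+v)=o(r^2)$ by (15). In addition, $a_j=\|v_j\|^2$ almost everywhere on $S_j$.

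For $i\ne j$ let $g_{ij}=(-q_{ij}-a_i)_+$ and $A_{ij}=S_j\cap\{g_{ij}>0\}$. Starting from the optimal quantizer $\bar y$, move only the $i$th code point by $v_i$, and transfer the sets $A_{ij}$, $j\ne i$, to its cell. The resulting quantizer has redundancy

$$\rho_i=p_i\|v_i\|^2-\sum_{j\ne i}\int_{S_j}g_{ij}\,d\mu\ \ge0. \tag{17}$$

Almost everywhere on $S_j$,

$$\min_i(q_{ij}+a_i)\ge\|v_j\|^2-\sum_{i\ne j}g_{ij}-r^2I_{E_r}.$$

Integration gives $\sum_i\rho_i\le R(\bar y+v)+r^2\mu(E_r)$. So each $\rho_i$ is $o(r^2)$.

Apply (14) to the cell $S_j\setminus A_{ij}$ of the $i$th modified quantizer. Since $\bar y_j$ is the centroid of $S_j$,

$$\int_{A_{ij}}(x-\bar y_j)\,d\mu=o(r).$$

On $A_{ij}$ we have $q_{ij}=O(r)$, and hence

$$2(x-\bar y_j)\cdot(\bar y_i-\bar y_j)=\|\bar y_i-\bar y_j\|^2-q_{ij}(x)$$

is bounded below by a positive constant. It follows that $\mu(A_{ij})=o(r)$. As $g_{ij}=O(r)$, the integrals in (17) are $o(r^2)$. Therefore $p_i\|v_i\|^2=o(r^2)$ for every $i$, contradicting $\|v\|=(1-o(1))r$. □

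*Proof of Theorem 3:* Some cell $S_i$ of $y^*$ is not concentrated on one point, so its centroid $y_i^*$ is interior to $S(B)$. Choose a unit vector $e$ with $\mathbf{Var}\{e\cdot X\mid X\in S_i\}>0$. Obtain $y$ from $y^*$ by adding $\sqrt\epsilon\,e$ to the $i$th code point.

By (15), $R(y)\le\epsilon$. As $\epsilon\to0$, the function $\Delta_y/\sqrt\epsilon$ converges boundedly and almost everywhere to $-2e\cdot(x-y_i^*)I_{S_i}$. Hence, for small $\epsilon$,

$$\mathbf{Var}\{h_y(X)\}\ge c/\epsilon,\qquad\|h_y\|_\infty\le4B/\sqrt\epsilon .$$

So Lemma 1 applies, and we obtain

$$\sigma^2\ge c/\epsilon,\qquad n(\mu,\epsilon,\delta)\ge cL/\epsilon. \tag{18}$$

These inequalities absorb the additive terms in (5) and (6). Thus $n(\mu,\epsilon,\delta)$ has the order of $w^2+\sigma^2L$.

If there is a tie, then $|h_y|\le b=M\sqrt{\kappa(\epsilon)}$. If there is none, all optimal codebooks have the same error function on the support of $\mu$, and (1) gives $|h_y|\le4B\sqrt{\kappa(\epsilon)}$ there. In both cases, (F2) with a constant $F$ and Dudley's entropy bound yield $w^2+\sigma^2\le C\kappa(\epsilon)$.

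It remains to show that $\sigma^2\ge c\kappa(\epsilon)$. If there is a tie, take an optimal $y$ with $\mu\Delta_y^2>0$. Otherwise Lemma 3 and (18) give

$$\kappa(\epsilon)\le C(1/\epsilon+\sigma^2)\le C'\sigma^2 .\qquad\square$$

*Proof of Corollary 1:* With a tie, the sample size has order $\epsilon^{-2}$ by Theorem 3. Assume now that there is none. Since $R$ is bounded away from zero outside any neighborhood of $\mathcal Y^*$, we have $\epsilon^2\kappa(\epsilon)\to0$. This proves the first statement.

If (c) holds, then $\kappa(\epsilon)=O(1/\epsilon)$, which is (a). Conversely, (a) gives

$$\operatorname{dist}(y,\mathcal Y^*)^2\le C(R(y)+\epsilon)^2/\epsilon$$

for all small $\epsilon$. Taking $\epsilon=R(y)$ proves (c) where $R(y)$ is small and positive. Elsewhere (c) follows from the boundedness of $\mathcal Y$.

Finally, (c) implies (b) by (1). Condition (b) implies (c) by Lemma 3, because $\mu\Delta_y^2\le\mathbf{Var}\{\Delta_y(X)\}+MR(y)$. □

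*Proof of Corollary 2:* The error probability is at most $\sum_j\delta/(2j^2)<\delta$. Since $\log(2j^2/\delta)\le CL\log(2j)$, Theorem 1 shows that the rule has stopped by stage $j$ with probability at least $1-\delta$, provided that $n_j\ge C\bar n\log(2j)$. This holds for some $j$ with $n_j\le C'\bar n\log\log(16\bar n/b)$, where the constants are absolute.

For the converse, truncate a given rule at its median sample size $n$ under $\mu$. If it has stopped, report its codebook and $U_n=\epsilon$. Otherwise report any codebook and $U_n=M$. This design satisfies (2) and (3). □
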